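# Minimax Regret over Submodular Base Polytopes without Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online learning over a submodular base polytope is usually done by mirror descent, at the price of one Bregman projection per round. We show that for coordinatewise bounded linear losses the projection is never needed, and we determine the minimax regret of each base polytope. With full information, one algorithm, SORT-FULL, is within a factor 4 of minimax for every submodular function and every horizon. It sorts a perturbed loss vector, and the resulting order does not depend on the function. A Gaussian variant attains the best possible asymptotic constant. Mirror descent with a fixed step size can be worse by a factor $\Omega(\sqrt{|E|})$ under every uniformly separable mirror map. With semi-bandit feedback, we determine the minimax regret of every matroid up to universal constants, as an explicit function of its minimum norm base. A second algorithm, SORT-SEMI, attains it with $O(|E|)$ expected rank evaluations per round.

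## 1 Introduction

Mirror descent gives near-optimal regret for many combinatorial decision sets [3, 13, 19]. Its expensive step is a Bregman projection onto the convex hull of the decisions. For the base polytope of a submodular function on $n$ elements, Gupta, Goemans and Jaillet [9] compute this projection through submodular function minimization. Linear optimization over the same polytope takes only a sort and $n$ function evaluations. This leaves two questions. What is the best possible regret over a given base polytope? Can it be reached at the cost of linear optimization?

The natural candidate is to follow the perturbed leader [10, 12]. For $r$-element decisions, its general analysis loses a factor $\sqrt r$ against mirror descent [14]. Sharper analyses are known for experts [1, 16], $k$-sets [7] and the permutahedron [2]. With semi-bandit feedback, Chen and Honda [6] recently obtained regret $O(\sqrt{rnT})$ for matroids of rank $r$, following the case $r=1$ in [11]. That rate is optimal for the worst matroid, but it can be polynomially too large for a given one.

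We answer both questions for each polytope separately. With full information, the minimax regret is within a factor 4 of the regret forced by independent random signs, and a single random ordering achieves this for all submodular functions at once (Theorem 2.1). With semi-bandit feedback, the minimax regret of a matroid is determined by its minimum norm base, and it is attained without computing that base or tuning to the matroid (Theorem 2.5). Table 1 gives examples. These results concern regret under coordinatewise bounds on the losses. They do not speed up the projection itself.

Table 1: Order of the minimax regret for $T\ge n^2$. The first two rows are known. For a matroid, $x^*$ is the minimum norm base, $m_e=\min\{x^*_e,1-x^*_e\}$, and $\Gamma$ is defined in (2).

| Problem | Full information | Semi-bandit |
|---|---|---|
| $k$ out of $n$ experts, $k\le n/2$ | $k\sqrt{T\ln(n/k)}$ | $\sqrt{knT}$ |
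| Permutations | $n^2\sqrt T$ | |
| Coverage, item $i$ lying in $d_i\geq 1$ sets | $\sum_i\sqrt{T\ln d_i}$ | |
| Spanning trees of a connected edge-transitive $d$-regular graph on $v$ vertices, $d\ge4$ | $v\sqrt{T\ln d}$ | $v\sqrt{dT}$ |
| Any matroid | $\sum_e m_e\sqrt{T\ln(1/m_e)}$ | $\Gamma\sqrt T$ |
| Any submodular $f$ | $\mathrm{Rad}(f)$ | |

Several ingredients are borrowed. SORT-FULL is a random playout method in the sense of Rakhlin, Shamir and Sridharan [16]. They assume that one step of noise dominates one step of the adversary, and verify this for certain norm balls. We prove it for all base polytopes, using the random set inequality of Feige, Mirrokni and Vondrák [8]. Our Gaussian variant extends the Hessian argument of [1, 7]. SORT-SEMI uses the geometric resampling of Neu and Bartók [14], and bounds a ratio of the kind studied in [6, 11]. Comparing a matroid with its principal minors follows Soto [18], and our lower bound uses the change of measure of [4]. For uniform matroids, the two rates that make up $\Gamma$ appear in Zimmert, Luo and Wei [20].

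## 2 Online Learning on Base Polytopes

Let $f$ be submodular on a ground set $E$ with $|E|=n$ and $f(\emptyset)=0$. It need not be monotone. Its base polytope is
$$B(f)=\{x\in\mathbb R^E: x(E)=f(E),\ x(U)\le f(U)\ \ \forall\, U\subseteq E\}.$$
Write $\sigma(y)=\max_{x\in B(f)}\langle x,y\rangle$. Given $y$, order $E$ by decreasing $y$, with a fixed rule for ties, and assign each element its marginal value over its predecessors. The resulting *greedy vertex* $x(y)$ attains $\sigma(y)$ [17]. By submodularity, $x_e(y)$ is nonincreasing in $y_j$ for $j\ne e$. Summation by parts gives, for every $x\in B(f)$,
$$\sigma(w)-\langle x,w\rangle=\int_{\mathbb R}(f-x)(\{e:w_e>\theta\})\,d\theta.\tag{1}$$

In round $t=1,\dots,T$ the learner picks a random $x_t\in B(f)$ and pays $\langle x_t,\ell_t\rangle$. The losses are fixed in advance and unknown to the learner. With $L_t=\ell_1+\dots+\ell_t$, the *regret* is $\mathbb E\sum_t\langle x_t,\ell_t\rangle+\sigma(-L_T)$. The *minimax regret* is the least worst-case regret of any learner that knows $f$ and has unlimited computation.

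Under full information the learner sees $\ell_t$ after round $t$, and $|\ell_t(e)|\le a_t(e)$ for known ranges $a_t$. Unless stated otherwise, all ranges are 1. Let $\xi_1,\dots,\xi_T$ be independent and uniform in $\{-1,1\}^E$, let $\circ$ denote the coordinatewise product, and put
$$\mathrm{Rad}(f)=\mathbb E\,\sigma\Big(\sum_{t=1}^T a_t\circ\xi_t\Big).$$

**Key idea of the SORT-FULL algorithm:** The algorithm replaces the future losses by random signs, scaled by 4, and plays the greedy vertex for the total. By (1), the damage done by the next loss is an integral over thresholds. At each threshold, the adversary chooses which nearby elements end up above it, and collects the value of a nonnegative submodular function. A uniformly random choice collects at least a quarter as much. One round of simulated losses therefore pays for one real round. Algorithm 1 and all proofs are in the appendix.

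**Theorem 2.1.** *For every submodular $f$, every $T$ and all ranges, every learner has worst-case regret at least $\mathrm{Rad}(f)$, and SORT-FULL has regret at most $4\,\mathrm{Rad}(f)$. Each round takes one sort and $n$ evaluations of $f$. The law of the ordering does not depend on $f$.*

For long horizons the constant can be found exactly. Let $W(f)=\mathbb E\,\sigma(N)$ for a standard Gaussian vector $N$. By the central limit theorem, $\mathrm{Rad}(f)=(W(f)+o(1))\sqrt T$.

**Theorem 2.2.** *With Gaussian noise of variance $2(T-t+1)$ in round $t$, the same method has regret at most $\sqrt2\,W(f)\sqrt T+O_f(\log (T+1))$. No learner can replace $\sqrt2$ by a smaller constant for all $f$.*

**Comparison with Bregman projections** Mirror descent with step size $\eta>0$ sets $x_{t+1}=\arg\min_{x\in B(f)}\eta\langle x,\ell_t\rangle+D_\omega(x,x_t)$, where $D_\omega$ is the Bregman divergence of $\omega$. The map is *uniformly separable* if $\omega(x)=\sum_e w(x_e)$. This class contains the Euclidean, entropic, Itakura-Saito and logistic maps considered in [9]. No member of it matches Theorem 2.1.

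**Theorem 2.3.** *For every $m\ge1$ there is a monotone submodular $f$ on $2m+2$ elements, with $B(f)\subseteq[\frac14,\frac34]^E$, such that the following holds for $T\ge16m$. SORT-FULL has regret at most $3\sqrt T$. For every differentiable strictly convex $w$ on a neighborhood of $[\frac14,\frac34]$, every fixed step size and every starting point, mirror descent has worst-case regret at least $\sqrt{mT}/128$.*

**Matroids and the minimum norm base** Let $f$ be the rank function of a matroid $M$. Loops are never played, so we assume there are none. Let $x^*$ be the point of $B(f)$ of least Euclidean norm. For a random variable $Y$ with mean zero and nonincreasing quantile function $Y^{\downarrow}$, put $\gamma_Y(x)=\int_0^xY^\downarrow(v)\,dv$.

**Theorem 2.4.** *If the coordinates of $\mathbf Y\in\mathbb R^E$ are independent copies of $Y$, then*
$$\tfrac18\sum_e\gamma_Y(x^*_e)\le\mathbb E\,\sigma(\mathbf Y)\le\sum_e\gamma_Y(x_e^*).$$

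If $Y$ is a sum of $T$ random signs, standard binomial tail estimates give $\gamma_Y(m)=\gamma_Y(1-m)=\Theta(m\sqrt{T\ln(1/m)})$ for $2^{-T}\le m\le\frac12$. Each $m_e$ is either 0 or at least $1/n$. Together with Theorem 2.1, this gives the full-information entry for matroids in Table 1.

**Semi-bandit feedback** Now the losses lie in $[0,1]^E$. The learner plays a base of $M$ and sees only the losses of its elements. Let $S=\{e:x^*_e\le\frac12\}$ and
$$\Gamma=\underbrace{\sum_{e\in S}\sqrt{x_e^*}}_{\Gamma_1}+\underbrace{\sum_{e\notin S}(1-x^*_e)\sqrt{\ln\frac1{1-x_e^*}}}_{\Gamma_2},\tag{2}$$
where terms with $x_e^*=1$ are zero.

SORT-SEMI (Algorithm 2) perturbs each estimated loss by an independent copy of
$$Z=X^{-1/2}-X^{1/2},\qquad X\sim\mathrm{Exp}(1).$$
The heavy upper tail explores elements that are rarely chosen. The Gaussian lower tail limits the cost on elements that are nearly always chosen.

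**Theorem 2.5.** *There are universal constants $c,C>0$ such that, for every matroid:*

*(i) SORT-SEMI has regret at most $C(\Gamma\sqrt T+n)$ and uses at most $3n$ rank evaluations per round in expectation;*

*(ii) for $T\ge n$, every learner has worst-case regret at least $c\,\Gamma\sqrt T$.*

*In particular, the minimax regret is $\Theta(\Gamma\sqrt T)$ for $T\ge n^2$.*

For a matroid of rank $r$, Cauchy-Schwarz gives $\Gamma\le\sum_e\sqrt{x^*_e}\le\sqrt{rn}$. The gap can be polynomial. For a partition matroid with $\sqrt n$ pairs and one class containing all other elements, $\Gamma=\Theta(\sqrt n)$, whereas $\sqrt{rn}=\Theta(n^{3/4})$.

## A Online Learning on Base Polytopes

**Technical description of the SORT-FULL algorithm:** The noise is drawn afresh in each round. With unit ranges, it takes one binomial variable per element.

> **Algorithm 1: SORT-FULL**
>
> **input:** horizon $T$, ranges $a_1,\dots,a_T$
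>
> **for** $t=1,\dots,T$:
> 1. Draw independent sign vectors $\xi_{t+1},\dots,\xi_T$.
> 2. Set $y_t=-L_{t-1}+4\sum_{s>t}a_s\circ\xi_s$.
> 3. Play $x_t=x(y_t)$ and observe $\ell_t$.

**Lemma A.1.** *Let $y\in\mathbb R^E$ and $|\ell_e|\le a_e$ for all $e$. For a uniform sign vector $\xi$,*
$$\sigma(y-\ell)+\langle x(y),\ell\rangle\le\mathbb E\,\sigma(y+4a\circ\xi).$$

*Proof.* Put $x=x(y)$, $s=f-x$ and $D(w)=\sigma(w)-\langle x,w\rangle$. Then $s$ is nonnegative and submodular, $D$ is convex, and $D(y)=0$.

Fix $\theta$ and define
$$U=\{e:y_e-a_e\le\theta<y_e+a_e\},\quad A=\{e:y_e-\ell_e>\theta\},\quad R=\{e:y_e+a_e\xi_e>\theta\}.$$
The sets $A$ and $R$ agree outside $U$, and $R\cap U$ is a uniformly random subset of $U$.

We recall the argument for $s(A)\le4\,\mathbb E\,s(R)$, which is the inequality of [8]. Obtain $R_1,R_2,R_3$ from $R$ by reversing membership on $U\cap A$, on $U\setminus A$ and on $U$, respectively. Each has the law of $R$, and $(R\cup R_1)\cap(R_2\cup R_3)=A$. Submodularity and nonnegativity give
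$$s(R)+s(R_1)+s(R_2)+s(R_3)\ge s(R\cup R_1)+s(R_2\cup R_3)\ge s(A).$$

Take expectations and integrate over $\theta$. By (1),
$$D(y-\ell)\le4\,\mathbb E\,D(y+a\circ\xi)\le\mathbb E\,D(y+4a\circ\xi),$$
where the second step uses convexity and $D(y)=0$. Add $\langle x,y\rangle$ to both ends and use $\mathbb E\,\xi=0$. ∎

*Proof of Theorem 2.1.* Let $\Phi_t=\mathbb E\,\sigma(-L_t+4\sum_{s>t}a_s\circ\xi_s)$. Applying Lemma A.1 at $y_t$ and averaging gives $\Phi_t+\mathbb E\langle x_t,\ell_t\rangle\le\Phi_{t-1}$. Sum over $t$, and note that $\Phi_T=\sigma(-L_T)$ and $\Phi_0=4\,\mathrm{Rad}(f)$.

For the lower bound, take $\ell_t=-a_t\circ\xi_t$. Every learner has expected loss zero, so its regret averages to $\mathrm{Rad}(f)$. ∎

*Proof of Theorem 2.2.* Let $\Phi(y,v)=\mathbb E\,\sigma(y+\sqrt vN)$ and $H=\nabla_y^2\Phi$. Then $\nabla_y\Phi=\mathbb E\,x(y+\sqrt vN)$. The monotonicity of $x(\cdot)$ makes the off-diagonal entries of $H$ nonpositive. Its invariance under adding a constant to all coordinates makes the row sums zero. For $\ell\in[-1,1]^E$, therefore,
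$$\tfrac12\ell^TH\ell=\tfrac12\sum_{e<j}|H_{ej}|(\ell_e-\ell_j)^2\le\operatorname{tr}H=2\,\partial_v\Phi,$$
where the last step is the heat equation.

Since $\sigma$ is Lipschitz, the $k$-th derivatives of $\Phi$ in $y$ are $O_f(v^{-(k-1)/2})$, uniformly in $y$. Taylor expansion in $y$ and in $v$ gives, for $v\ge2$,
$$\Phi(y-\ell,v)+\langle\nabla_y\Phi(y,v),\ell\rangle\le\Phi(y,v+2)+O_f(1/v).$$
Sum this with $y=-L_{t-1}$ and $v=2(T-t+1)$. As $\Phi(\cdot,2)\ge\sigma$, the regret is at most $W(f)\sqrt{2T+2}+O_f(\log(T+1))$.

For two experts, $W(f)=1/\sqrt\pi$. The losses $\pm(1,-1)$ with independent uniform signs force regret $(1+o(1))\sqrt{2T/\pi}$, so the constant is tight. ∎

**Technical details for mirror descent:**

*Proof of Theorem 2.3.* Let $I_0=[\frac14,\frac34]$, and cut $[\frac38,\frac58]$ into $m$ equal intervals $I_1,\dots,I_m$. For each $I_j=[\alpha,\beta]$ take a pair $e_j,e_j'$ with $f(\{e_j\})=\beta$, $f(\{e_j'\})=1-\alpha$ and $f(\{e_j,e_j'\})=1$. Let $f$ be the direct sum. Then $B(f)$ is the product of the segments $\{(u,1-u):u\in I_j\}$, and $\mathrm{Rad}(f)\le\frac12\sqrt{2T}\sum_j|I_j|\le\frac34\sqrt T$. This proves the claim about SORT-FULL.

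Regret is additive over the pairs. Give $e_j$ a loss $g\in[-1,1]$ and $e_j'$ loss 0. In the coordinate $\theta(u)=(w'(u)-w'(1-u))/\eta$, mirror descent replaces $\theta$ by $\theta-g$, clipped to $\theta(I_j)$. Let $d_j$ be the length of $\theta(I_j)$, let $d=d_1+\dots+d_m$, and let $\tau=\sqrt{T/m}$. Pairs not mentioned below receive zero losses.

*Case $d\ge m\tau/2$.* On pair 0, the initial value of $\theta$ is at least $d/2$ below $\theta(\frac58)$ or at least $d/2$ above $\theta(\frac38)$. Use $g\equiv-1$ in the first situation and $g\equiv1$ in the second. For at least $\min\{T,d/2\}$ rounds the learner is at distance at least $\frac18$ from the best endpoint. Its regret is at least $\sqrt{mT}/32$.

*Case $d<m\tau/2$.* At least $m/2$ indices $j\ge1$ have $d_j<\tau$. Fix one, and let $K=\lceil d_j\rceil\le2\tau\le T/2$. Cover $\theta(I_j)$ by $K$ subintervals of length $\min\{1,d_j\}$. Across one of them, $u$ changes by at least $1/(4mK)$.

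Steer the learner to the left end of this subinterval with $K$ losses of one sign, which creates nonnegative regret. Then alternate $g=-1$ and $g=1$, using $g=0$ in a leftover round. The learner moves between the two ends and pays at least $1/(4mK)$ every two rounds, while each fixed point pays zero. There are at least $T/8$ such double rounds. The total regret is at least
$$\frac m2\cdot\frac T8\cdot\frac1{8m\tau}=\frac{\sqrt{mT}}{128}.\qquad∎$$

**Technical details for matroids:** Let $F_1,\dots,F_k$ be the level sets of $x^*$, with values $c_1<\dots<c_k$. Every union $F_1\cup\dots\cup F_j$ is tight, meaning that $x^*$ and $f$ agree on it ([15]; see also [9, Theorem 2.1]). Let $M_j$ be the minor on $F_j$ obtained by contracting the earlier sets and deleting the later ones, and let $f_j$ be its rank function. We use three standard facts.

(a) The constant vector $c_j$ lies in $B(f_j)$, so $c_j=f_j(F_j)/|F_j|$. Also $c_j\ge c_1\ge1/n$. Bases of $M_1,\dots,M_k$ combine to a base of $M$, and $f(R)\ge\sum_jf_j(R\cap F_j)$.

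(b) If $y_e$ is a nonincreasing function of $x_e^*$, then $x^*$ maximizes $\langle x,y\rangle$ over $B(f)$. This follows from (1) and tightness.

(c) Let $x$ lie in the independent set polytope of a matroid. A random set containing each $e$ independently with probability $x_e$ has expected rank at least $(1-1/\mathrm e)\sum_ex_e$ [5].

We write $R_p$ for a set containing each element independently with probability $p$.

*Proof of Theorem 2.4.* Put $h(p)=\mathbb Ef(R_p)-pf(E)$ and $b(p,x)=\min\{p,x\}-px$. Let $q(\theta)=\Pr(Y>\theta)$. Identity (1) and the layer-cake formula give
$$\mathbb E\,\sigma(\mathbf Y)=\int h(q(\theta))\,d\theta,\qquad\gamma_Y(x)=\int b(q(\theta),x)\,d\theta.$$
It therefore suffices to compare $h(p)$ with $\sum_eb(p,x_e^*)$.

The set $A=\{e:x_e^*\le p\}$ is tight, and $f(R_p)\le f(A)+|R_p\setminus A|$. Taking expectations gives $h(p)\le\sum_eb(p,x_e^*)$.

For the other direction, (a) gives $h\ge\sum_jh_j$, where $h_j$ is defined in the same way for $M_j$. We show that $h_j(p)\ge\frac18|F_j|\,b(p,c_j)$. Suppose first that $c_j\le\frac12$. For $p\le c_j$, fact (c) gives
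$$h_j(p)\ge(1-1/\mathrm e-c_j)\,p|F_j|\ge p|F_j|/8,$$
which is enough. The bound extends to $p\in[c_j,1]$, because $h_j$ is concave by submodularity, $b(\cdot,c_j)$ is linear there, and both vanish at 1. If $c_j>\frac12$, apply this to the dual of $M_j$. Duality replaces $c_j$ by $1-c_j$ and $h_j(p)$ by $h_j(1-p)$, and $b(1-p,1-x)=b(p,x)$. ∎

**Technical description of the SORT-SEMI algorithm:** Let $\mathbf Z$ have independent coordinates distributed as $Z$, and put $\bar x(\lambda)=\mathbb E\,x(\mathbf Z-\lambda)$. Every coordinate of $\bar x(\lambda)$ is positive, as there are no loops.

> **Algorithm 2: SORT-SEMI**
>
> **input:** horizon $T$, rank oracle $f$
>
> Set $\eta=T^{-1/2}$ and $\lambda_1=0$.
>
> **for** $t=1,\dots,T$:
> 1. Draw $\mathbf Z$ and play $x_t=x(\mathbf Z-\lambda_t)$.
> 2. For each played $e$, draw fresh copies $\mathbf Z'$ until $x_e(\mathbf Z'-\lambda_t)=1$. Let $K_e$ be the number of draws.
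> 3. Set $\hat\ell_t(e)=K_e\ell_t(e)$ for played elements, and $\hat\ell_t(e)=0$ otherwise.
> 4. Set $\lambda_{t+1}=\lambda_t+\eta\hat\ell_t$.

Given the past, $e$ is played with probability $\bar x_e=\bar x_e(\lambda_t)$, and $K_e$ is geometric with mean $1/\bar x_e$. Each draw in step 2 needs two rank evaluations, so that step takes at most $2n$ in expectation. The conditional moments of the estimate satisfy
$$\mathbb E\,\hat\ell_t(e)=\ell_t(e),\qquad\mathbb E\,\hat\ell_t(e)^2\le2/\bar x_e,\qquad\mathbb E\,\hat\ell_t(e)^3\le6/\bar x_e^2.\tag{3}$$

We record the properties of the noise. Let $\Lambda:\mathbb R\to(0,\infty)$ be the inverse of $a\mapsto a^{-1/2}-a^{1/2}$. Then $\Pr(Z\le u)=\mathrm e^{-\Lambda(u)}$ and $\Lambda'=-2\Lambda^{3/2}/(1+\Lambda)$. Hence $\Lambda$ is decreasing and convex. The density $\varphi$ and the score $\rho=-\varphi'/\varphi$ satisfy
$$\varphi=\frac{2\Lambda^{3/2}\mathrm e^{-\Lambda}}{1+\Lambda}\le2\min\{\Lambda,1\}^{3/2},\qquad|\rho|=\frac{2\Lambda^{3/2}}{1+\Lambda}\Big|\frac3{2\Lambda}-1-\frac1{1+\Lambda}\Big|\le2\sqrt\Lambda+4.\tag{4}$$
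In particular, $\varphi'$ is bounded.

Both $Y=Z-\mathbb EZ$ and $Y=\rho(Z)$ have mean zero, upper tail $O(u^{-2})$ and a sub-Gaussian lower tail. For either choice, $\gamma_Y(x)=O(\sqrt x)$ when $x\le\frac12$, and
$$\gamma_Y(x)=-\int_x^1Y^\downarrow=O\Big((1-x)\sqrt{\ln\tfrac1{1-x}}\Big)$$
when $x>\frac12$. Theorem 2.4 gives
$$\mathbb E\,\sigma(\mathbf Z-\mathbb E\mathbf Z)=O(\Gamma),\qquad\mathbb E\,\sigma(\rho(\mathbf Z))=O(\Gamma),\tag{5}$$
where $\rho$ acts coordinatewise.

Fix $\lambda$ and $e$. Define
$$A_u=\{j\ne e:Z_j-\lambda_j>u-\lambda_e\},\qquad\theta_e=\inf\{u:e\notin\operatorname{span}A_u\}.$$
The threshold $\theta_e$ is independent of $Z_e$. Almost surely, $e$ is chosen exactly when $Z_e>\theta_e$. For a coloop, $\theta_e=-\infty$, and we read $\Lambda(\theta_e)=\infty$ and $\varphi(\theta_e)=0$. With $\chi_e$ the unit vector of $e$, we have for $a\ge0$
$$\bar x_e(\lambda)-\bar x_e(\lambda+a\chi_e)=\int_0^a\mathbb E\,\varphi(\theta_e+v)\,dv.\tag{6}$$

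Call $e$ *light* if $\bar x_e(\lambda)<\frac12$, and let $\mathcal L$ be the set of light elements. Put $V_e=\min\{\Lambda(\theta_e),1\}$. The next lemma is the main step.

**Lemma A.2.** *For every $\lambda$, $\ \sum_{e\in\mathcal L}\mathbb E\,V_e^{3/2}/\bar x_e(\lambda)\le21\,\Gamma$.*

*Proof.* Order $\mathcal L$ by nondecreasing $\lambda$, and let $P_e$ be the set of predecessors of $e$ in $\mathcal L$. Define
$$Q_e(a)=\Pr(\Lambda(\theta_e)\ge a),\qquad\kappa_e(b)=\Pr\big(e\notin\operatorname{span}(R_{1-\mathrm e^{-b}}\cap P_e)\big).$$
We claim that for $a,b>0$,
$$Q_e(a+b)\le Q_e(a)\,\kappa_e(b).\tag{7}$$

Choose $u'<u$ with $\Lambda(u)=a$ and $\Lambda(u')=a+b$. Then $Q_e(a)=\Pr(e\notin\operatorname{span}A_u)$, and likewise for $u'$. Put $g_j=\lambda_e-\lambda_j$. The set $A_u$ omits each $j\ne e$ independently with probability $\mathrm e^{-\Lambda(u-g_j)}$. So $A_{u'}$ has the law of $A_u\cup A'$, where $A'$ is independent of $A_u$ and omits each $j$ independently with probability
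$$\exp\big(-[\Lambda(u'-g_j)-\Lambda(u-g_j)]\big).$$
For $j\in P_e$ we have $g_j\ge0$, so the bracket is at least $b$ by convexity of $\Lambda$. Hence $\Pr(e\notin\operatorname{span}A')\le\kappa_e(b)$. If the union does not span $e$, then neither part does. This proves (7).

Let $J_e=\int_0^1\kappa_e(b/2)\,b^{-1/2}db$. Since $\kappa_e$ is nonincreasing, $\sqrt a\,\kappa_e(a/2)\le J_e/2$ for $a\le1$. By (7),
$$\mathbb E\,V_e^{3/2}=\frac32\int_0^1\sqrt a\,Q_e(a)\,da\le\frac34J_e\int_0^1Q_e(a/2)\,da\le\frac32J_e\,\mathbb EV_e\le3J_e\,\bar x_e(\lambda).$$
The last step uses $\bar x_e(\lambda)=\mathbb E(1-\mathrm e^{-\Lambda(\theta_e)})\ge\frac12\mathbb EV_e$.

It remains to sum the $J_e$. For $0<b\le1$ put $p=1-\mathrm e^{-b/2}$, so that $b/3\le p\le\frac12$. Add the rank increments along the order of $\mathcal L$, and then use the tight set $\{e:x^*_e\le p\}\subseteq S$:
$$p\sum_{e\in\mathcal L}\kappa_e(b/2)=\mathbb Ef(R_p\cap\mathcal L)\le\sum_{e\in S}\min\{p,x_e^*\}+p\,|\mathcal L\setminus S|.$$
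Divide by $p$ and integrate against $b^{-1/2}$. Since $\int_0^1\min\{1,3x/b\}\,b^{-1/2}db\le7\sqrt x$,
$$\sum_{e\in\mathcal L}J_e\le7\Gamma_1+2|\mathcal L\setminus S|.$$
Finally, $S$ is tight, so $\bar x(\lambda)$ has at least as much mass outside $S$ as $x^*$ does. Thus
$$|\mathcal L\setminus S|\le2\sum_{e\notin S}(1-\bar x_e(\lambda))\le2\sum_{e\notin S}(1-x_e^*)\le\frac{2\Gamma_2}{\sqrt{\ln2}}.$$
This gives $\sum_{e\in\mathcal L}J_e\le7\Gamma$. ∎

*Proof of Theorem 2.5(i).* The function $\Psi(\lambda)=\mathbb E\,\sigma(\mathbf Z-\lambda)$ is convex, with gradient $-\bar x(\lambda)$. Hence $\eta\langle\bar x(\lambda_{t+1}),\hat\ell_t\rangle\le\Psi(\lambda_t)-\Psi(\lambda_{t+1})$. For each $z\in B(f)$ we also have $\Psi(\lambda_{T+1})\ge\langle z,\mathbb E\mathbf Z-\lambda_{T+1}\rangle$. Summing over $t$ and using (3),
$$\text{regret}\le\frac{\mathbb E\,\sigma(\mathbf Z-\mathbb E\mathbf Z)}\eta+\sum_t\mathbb E\langle\bar x(\lambda_t)-\bar x(\lambda_{t+1}),\hat\ell_t\rangle.\tag{8}$$
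The first term is $O(\Gamma/\eta)$ by (5).

Fix $t$ and condition on $\lambda_t=\lambda$. The function $\bar x_e$ is nondecreasing in $\lambda_j$ for $j\ne e$, and $\hat\ell_t\ge0$. So element $e$ contributes at most
$$\mathbb E\big[\hat\ell_t(e)\big(\bar x_e(\lambda)-\bar x_e(\lambda+\eta\hat\ell_t(e)\chi_e)\big)\big]$$
to the $t$-th term of (8).

For a light element, (3), (4) and (6) bound this by $4\eta\,\mathbb EV_e^{3/2}/\bar x_e(\lambda)$. By Lemma A.2, the light elements contribute at most $84\eta\Gamma$ in total.

For any other element, $\bar x_e(\lambda)\ge\frac12$. Then (3), (6) and the bound on $\varphi'$ give a contribution of at most $4\eta\,\mathbb E\,\varphi(\theta_e)+O(\eta^2)$. Since $\varphi(\theta)=\int_\theta^\infty\rho\varphi$,
$$\sum_{e\in E}\mathbb E\,\varphi(\theta_e)=\mathbb E\langle x(\mathbf Z-\lambda),\rho(\mathbf Z)\rangle\le\mathbb E\,\sigma(\rho(\mathbf Z))=O(\Gamma).$$
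The right side of (8) is therefore $O(\Gamma/\eta+\eta T\Gamma+\eta^2Tn)=O(\Gamma\sqrt T+n)$. ∎

*Proof of Theorem 2.5(ii).* Independent uniform losses in $\{0,1\}$ force regret $\mathrm{Rad}(f)/2$, even with full information. By Theorem 2.4 and the binomial estimate following it, this is $\Omega(\Gamma_2\sqrt T)$. It remains to prove a bound of order $\Gamma_1\sqrt T$.

Let $\delta=1/48$. For $e\in S$, draw independent $G_e\sim\mathrm{Bernoulli}(x_e^*)$ and put
$$\Delta_e=\frac\delta{\sqrt{x_e^*T}}\le\delta,\qquad\mu_e=\Delta_e(G_e-x_e^*).$$
Given $G$, the losses on $S$ are independent Bernoulli variables with means $\frac12-\mu_e$. Elements outside $S$ always have loss 1. A base $B$ then has mean loss $f(E)-\frac12|B\cap S|-\mu(B\cap S)$.

*The comparator.* In each $M_j$ with $F_j\subseteq S$, choose a base with as many elements satisfying $G_e=1$ as possible. Choose arbitrary bases in the other minors. The union $B^*$ is a base of $M$, and $|B^*\cap S|=f(S)$ is as large as possible. By (a) and (c),
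$$T\,\mathbb E\,\mu(B^*\cap S)\ge T\sum_{e\in S}\Delta_ex_e^*\,(1-1/\mathrm e-x_e^*)\ge\frac\delta8\,\Gamma_1\sqrt T.$$

*The learner.* Let $T_e$ count the rounds in which $e$ is played, and let $z_e=\mathbb ET_e/T$, so that $z\in B(f)$. For $e\in S$, let $P_0$ and $P_1$ be the joint laws of the history and $(G_j)_{j\ne e}$, given $G_e=0$ and $G_e=1$. The two loss distributions of $e$ have KL-divergence at most $\frac{16}3\Delta_e^2$. Also $\mathbb E_0T_e\le2Tz_e$, because $x_e^*\le\frac12$. The chain rule and Pinsker's inequality give
$$\mathbb E_1T_e-\mathbb E_0T_e\le T\sqrt{\tfrac12\mathrm{KL}(P_0\|P_1)}\le3T\Delta_e\sqrt{Tz_e}.$$
It follows that
$$\sum_{e\in S}\mathbb E[\mu_eT_e]=\sum_{e\in S}\Delta_ex_e^*(1-x_e^*)(\mathbb E_1T_e-\mathbb E_0T_e)\le3\delta^2\sqrt T\sum_{e\in S}\sqrt{z_e}.$$
Now $2\sqrt{z_e}\le\sqrt{x_e^*}+z_e/\sqrt{x_e^*}$. Fact (b), with weights $1/\sqrt{x_e^*}$ on $S$ and 0 elsewhere, therefore gives $\sum_{e\in S}\sqrt{z_e}\le\Gamma_1$.

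The regret, averaged over the losses, is at least $(\delta/8-3\delta^2)\Gamma_1\sqrt T=\Gamma_1\sqrt T/768$. Taking the larger of the two lower bounds proves (ii).

For the last sentence of the theorem, note that if $\Gamma=0$, the matroid has one base and the regret is zero. Otherwise some $c_j$ lies strictly between 0 and 1. Then $c_j|F_j|$ and $(1-c_j)|F_j|$ are positive integers, so $\Gamma\ge\sqrt{\ln2}$. The additive term $n$ in (i) is thus $O(\Gamma\sqrt T)$ when $T\ge n^2$. ∎
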